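# Why Are Spike-Driven Transformers Image-Capped? A Dimension-Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the two-budget attention envelope $D^{\mathrm{real}}\le\min\{L_{QK},L_S\}$ for spike-driven Transformers and of the resulting full-network capacity bound, with all constants unchanged. The substantive step is to bound the number of states that one branch of leaky integrate-and-fire (LIF) neurons can expose. Earlier proofs count the cuts made by one neuron and then the regions of an arrangement of parallel hyperplanes. We replace both counts by one dimension count, using a classical relation among Heaviside functions. Every function of the spike history is a linear combination of products of spike-count tests, and a product is redundant whenever its weight vectors are linearly dependent. Counting the remaining products gives the required cap. One elementary lemma then covers both attention and gated feed-forward networks (FFNs). The proof invokes no external theorem and needs no arrangement recurrence or separate treatment of boundary inputs.

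## 1 Introduction

Spike-driven Transformers compute attention from binary events (Zhou et al., 2023; Yao et al., 2023). Their queries, keys, and values lie in finite alphabets, so their expressivity can be measured by counting. Anonymous (2026), hereafter *the source paper*, counts the interaction traces that a network can assign to fixed input regions. Its main result bounds the score assignments of one head by the smaller of a branch budget and a score budget (its Theorem 2), and composes this envelope through depth (its Theorem 3).

Taking the smaller of two budgets is elementary. The work lies in the explicit form of the budgets, which rests on the fact that $d$ LIF neurons with input dimension $n$ and latency $T$ produce at most

$$R(n,d,T)=\sum_{i=0}^{n}\binom di\kappa_T^{\,i},\qquad \kappa_T=\frac{T(T+1)}2, \tag{1}$$

joint spike histories. Following Nguyen et al. (2025), the source paper unrolls the membrane dynamics, compares history-dependent thresholds to count the cuts of one neuron, and then invokes a region bound for parallel families of hyperplanes.

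Equation 1, however, has a direct reading: choose at most $n$ neurons, and choose one of $\kappa_T$ objects for each. This raises the question: **what are these objects, and can the envelope be proved by counting them?**

They are the tests "has this neuron fired at least $k$ times by step $t$?", for $1\le k\le t\le T$. Products of tests span all functions of the spike history. If the weight vectors of some tests are linearly dependent, one pattern of answers is impossible, and this expresses their product through shorter products. The same rule excludes both two tests of one neuron and more than $n$ tests in total, which gives Equation 1. Our contributions are:

- **A dimension count for state exposure.** We obtain the branch cap without first proving a single-neuron region bound or counting the regions of an arrangement.
- **A complete short proof of the envelopes.** We derive the head and network bounds from the neuron equations, for both the exact caps and their nominal relaxations. The proof also shows that the coarser network bound does not need the source paper's hypothesis on prefix extensions.

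## 2 Related Work

**Spike-history counts.** Equation 1 and its sharpness are due to Nguyen et al. (2025). Zhang et al. (2026, Appendix A.2) shorten the single-neuron argument. They add the cumulative spike count to the membrane potential, prove that both this sum and the count are monotone in the drive, and count jump locations. Yang (2026, Appendix A) uses the same sum to prove monotonicity in the initial potential. Our first step is their monotonicity argument, written as a recursion without cases. The trace formalism, the two budgets, and the recovery labels all come from the source paper.

**Region counts and the polynomial method.** Goujon et al. (2022) bound the regions of arrangements of convex partitions, which include parallel families. Haussler & Long (1995) give related bounds for multivalued function classes. Bounding a set of binary patterns by eliminating monomials is Smolensky's (1997) proof of the Sauer–Shelah lemma; see also Gurvits (1997). The relations that dependent normals impose on Heaviside functions go back to Varchenko & Gelfand (1987); see Dorpalen-Barry (2021). Multiplying pattern counts across layers is standard (Baum & Haussler, 1989). We claim none of these devices as new. Our contribution is to apply monomial elimination to spike-count tests, where it performs the temporal and spatial counts together.

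## 3 Preliminaries

We recall the model and the quantities to be bounded.

**LIF branches and decoding.** A branch has $d$ neurons. On input $x\in\mathbb R^n$, neuron $j$ receives the constant drive $z=\langle w_j,x\rangle+b_j$ and evolves for $t=1,\dots,T$ by

$$S_t=\mathbf 1\{\beta u_{t-1}+z\ge\vartheta\},\qquad u_t=\beta u_{t-1}+z-\vartheta S_t. \tag{2}$$

Here $\beta\in[0,1]$, $\vartheta>0$, and $u_0$ do not depend on $x$, but may differ between neurons. The spikes form the *history* $S(x)\in\{0,1\}^{d\times T}$. The branch outputs $S(x)a$ for a fixed decoder $a\in\mathbb R^T$. We write $\sigma(a)$ for the number of distinct subset sums of $a$.

**Alphabets and caps.** Call $(q,B)$ a *valid pair* for a branch if its outputs lie in a fixed alphabet of at most $q$ letters, and each parameter choice produces at most $B$ of them. The smallest such numbers are the source paper's exact alphabet size and exposure cap. Its *nominal relaxation* is

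$$\big(\sigma(a)^d,\ \min\{R(n,d,T),\sigma(a)^d\}\big). \tag{3}$$

For $d<n$, Equation 1 equals $(1+\kappa_T)^d$, so it agrees with the two-case definition used there. With braces denoting Stirling numbers of the second kind, put

$$\mathfrak N(N;q,B)=\sum_{j=1}^{\min\{N,B\}}\binom qj\,j!\,{N\brace j}.$$

For a branch $b$ with valid pair $(q_b,B_b)$, abbreviate $\mathfrak N_b(N)=\mathfrak N(N;q_b,B_b)$.

**Retained traces.** A fixed front end divides the sequences of $s$ tokens into at most $m_0$ regions. Each region $\rho$ delivers a state to each of $L$ layers. What a layer records at $\rho$ depends only on that state and on the layer's parameters. Each branch $b$ shares its parameters across regions and tokens, and outputs a letter $y_b(\rho,i)$ at token $i$. The trace $\tau_\ell$ of layer $\ell$ consists of the following arrays.

- For each of $H$ heads, the scores $\chi(y_Q(\rho,i),y_K(\rho,j))$ and the values $y_V(\rho,i)$. Here $\chi$ is a fixed map with at most $c$ values on the product of the two alphabets.
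- The FFN products $y_{\mathrm{up}}(\rho,i)\odot g(y_{\mathrm{gate}}(\rho,i))$. Here $g$ is fixed, and the product has at most $q_{\mathrm{FFN}}$ possible values. A standard MLP records the output of one branch instead.
- Any additional residual and post-spike states. As in the source paper, these come with bounds $K_{\mathrm{res},\ell}(m)$ and $K_{\mathrm{post},\ell}(m)$ on their number of assignments to at most $m$ regions, given the entries recorded earlier. These bounds are nondecreasing in $m$; there each is $1$ or a count $\mathfrak N$.

Since $\chi$ is arbitrary, dot and Hadamard scores under every fixed recovery rule are covered. Appendix A.4 evaluates $c$ in those cases.

The capacity $\mathrm{TraceComb}^{(L)}(m_0)$ is the number of tuples $(\tau_1,\dots,\tau_L)$ obtained as the downstream parameters vary, maximized over front ends with at most $m_0$ regions.

## 4 Theory: From Spike-Count Tests to Transformer Capacity

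We treat a branch, then a head, then the network. Complete proofs are in Appendix A.

### 4.1 State exposure as a dimension

**Proposition 1 (Exposure cap).** *A branch obeying Equation 2 has at most*

$$\sum_{\substack{J\subseteq\{1,\dots,d\}\\ (w_j)_{j\in J}\text{ linearly independent}}}\kappa_T^{\,|J|}\ \le\ R(n,d,T) \tag{4}$$

*distinct histories. In particular, the nominal pair in Equation 3 is valid.*

The number of histories is the dimension of the space of functions of the history, and the left side of Equation 4 counts a spanning family of that space. The single-neuron bound $1+\kappa_T$ is the case $d=1$.

**Example 1 (Eliminating a product).** Take $n=T=1$ and $u_0=0$, with two drives $\vartheta+x$ and $\vartheta-x$. The tests are $e_1=\mathbf 1\{x\ge0\}$ and $e_2=\mathbf 1\{x\le0\}$. They never both fail, so $(1-e_1)(1-e_2)=0$, that is, $e_1e_2=e_1+e_2-1$. Hence $1,e_1,e_2$ span, and there are at most three histories. All three occur, although the arrangement has only two open regions. The history at $x=0$ is included in the dimension count without any perturbation argument.

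### 4.2 The two-budget attention envelope

Scores and gated products both apply a fixed map to specified pairs of branch outputs. One lemma covers both.

**Lemma 1 (Array counts).** *Let the network parameters vary over any admissible set.*

1. *The output array of a branch $b$ on at most $N$ fixed region–token slots takes at most $\mathfrak N_b(N)$ values. This bound is nondecreasing in $N$.*
2. *Given such arrays for branches $b$ and $b'$, apply a fixed map with at most $c$ values to at most $N'$ fixed pairs of entries, one entry from each array. The number of resulting arrays is at most*

$$\min\big\{\mathfrak N_b(N)\,\mathfrak N_{b'}(N),\ \mathfrak N(N';c,\min\{c,B_bB_{b'}\})\big\}.$$

**Theorem 1 (Two-budget envelope; Theorem 2 of the source paper).** *Fix the blocks before layer $\ell$, and suppose they deliver at most $m$ distinct states. Use any valid pairs, in particular the exact or the nominal ones. The number $D^{\mathrm{real}}$ of realizable score arrays of head $h$ satisfies*

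$$D^{\mathrm{real}}\le\min\{L_{QK},L_S\}, \tag{5}$$

*where*

$$L_{QK}=\mathfrak N_Q(ms)\,\mathfrak N_K(ms),\qquad L_S=\mathfrak N\big(ms^2;c,\min\{c,B_QB_K\}\big).$$

*The scores and values of the head jointly have at most*

$$K_{\mathrm{Attn},h,\ell}(m)=\min\{L_{QK},L_S\}\,\mathfrak N_V(ms)$$

*assignments, and those of all heads have at most $\prod_{h=1}^H K_{\mathrm{Attn},h,\ell}(m)$.*

### 4.3 Full-network capacity

For a gated FFN, set

$$K_{\mathrm{FFN},\ell}(m)=\min\Big\{\mathfrak N_{\mathrm{up}}(ms)\,\mathfrak N_{\mathrm{gate}}(ms),\ \mathfrak N\big(ms;q_{\mathrm{FFN}},\min\{q_{\mathrm{FFN}},B_{\mathrm{up}}B_{\mathrm{gate}}\}\big)\Big\}.$$

For a standard MLP with output branch $b$, set $K_{\mathrm{FFN},\ell}(m)=\mathfrak N_b(ms)$. The block factor is

$$K_{\mathrm{Block},\ell}(m)=K_{\mathrm{res},\ell}(m)\Big[\prod_{h=1}^H K_{\mathrm{Attn},h,\ell}(m)\Big]K_{\mathrm{FFN},\ell}(m)\,K_{\mathrm{post},\ell}(m). \tag{6}$$

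An *extension* of a prefix $(\tau_1,\dots,\tau_{\ell-1})$ is a trace $\tau_\ell$ that occurs together with it under some parameter choice.

**Theorem 2 (Deep capacity; Theorem 3 of the source paper).** *Suppose that layer $\ell$ receives at most $m_{\ell-1}\le m_0$ distinct states, and that each prefix has at most $K_{\mathrm{Block},\ell}(m_{\ell-1})$ extensions. Then*

$$\mathrm{TraceComb}^{(L)}(m_0)\le\prod_{\ell=1}^L K_{\mathrm{Block},\ell}(m_{\ell-1})\le\prod_{\ell=1}^L K_{\mathrm{Block},\ell}(m_0). \tag{7}$$

*With homogeneous layers, the right side equals $K_{\mathrm{Block}}(m_0)^L$. Moreover, the capacity is at most the right side even without the hypothesis on extensions.*

The hypothesis on extensions is the one made in the source paper. The last sentence is a small addition to its statement.

**Corollary 1 (Count decoding; Corollary 3 of the source paper).** *Let all branches use count decoding with latency $T$. In each layer, let the total Q, K, and V widths be $D$ each, let the up and gate widths be $\gamma D$ each, and let $K_{\mathrm{res}}=K_{\mathrm{post}}=1$. Then*

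$$\log\mathrm{TraceComb}^{(L)}(m)\le(3+2\gamma)\,msLD\log(T+1).$$

## 5 Comparison with Earlier Proofs

The shortest earlier route that we know combines three papers: Zhang et al. (2026) for one neuron, Nguyen et al. (2025) for a branch, and the source paper for the network.

| Task | Shortest earlier route | This proof |
|---|---|---|
| Dynamics | Prove that spike counts are monotone | Same idea |
| One neuron | Charge each new cut to a jump of a count, and sum over time | No separate step |
| A branch | Restrict the arrangement to each added hyperplane, then solve a recurrence in width and dimension | Eliminate dependent products and count the rest |
| Boundary inputs | Pass from open regions to all histories | No separate step |
| Attention and FFN | Two counting theorems | The same count, done once |

The main saving is in the three middle rows. If the exposure caps are treated as given numbers, the source paper's counting is already elementary, and we only consolidate it. Its attainment constructions are separate results, which the envelopes do not use and which we do not reprove.

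## 6 Conclusion

The exposure cap of a LIF branch counts products of spike-count tests. Monotonicity makes every product with dependent weight vectors redundant, and this one rule accounts for both latency and input dimension. The attention and network envelopes then follow by counting arrays with few distinct entries.

## A Complete Proofs

### A.1 The exposure cap

**Proof of Proposition 1.**

*Step 1: counts are monotone.* For one neuron, put $C_t=S_1+\dots+S_t$ and $X_t=C_t+u_t/\vartheta$, as in Zhang et al. (2026). The reset cancels in $X_t$, leaving $X_t=C_{t-1}+(\beta u_{t-1}+z)/\vartheta$. The neuron therefore fires exactly when $X_t\ge C_{t-1}+1$. Since $C_{t-1}$ is an integer,

$$X_t=\beta X_{t-1}+(1-\beta)C_{t-1}+z/\vartheta,\qquad C_t=\max\big\{C_{t-1},\,\min\{C_{t-1}+1,\lfloor X_t\rfloor\}\big\}.$$

Both right sides are nondecreasing in the $X$, $C$, and $z$ variables, and $X_0,C_0$ do not depend on $z$. By induction, $X_t$ and $C_t$ are nondecreasing in $z$.

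*Step 2: products of tests span.* For each triple $\alpha=(j,t,k)$ with $1\le j\le d$ and $1\le k\le t\le T$, define

$$e_\alpha(x)=\mathbf 1\{\text{neuron $j$ has $C_t\ge k$ on input $x$}\},\qquad w_\alpha=w_j.$$

Each neuron has $\kappa_T$ tests, and Step 1 gives

$$e_\alpha(x)>e_\alpha(x')\ \Longrightarrow\ \langle w_\alpha,x-x'\rangle>0. \tag{8}$$

Let $\mathcal V$ be the space of real functions on $\mathbb R^n$ that depend only on $S(x)$. The indicators of the realized histories form a basis, so $\dim\mathcal V$ is the number of histories. The tests lie in $\mathcal V$. They determine all counts, hence the history, so each indicator is a product of factors $e_\alpha$ and $1-e_\alpha$. Expanding shows that the products $e_I=\prod_{\alpha\in I}e_\alpha$, with $e_\varnothing=1$, span $\mathcal V$.

*Step 3: dependent products are redundant.* Suppose $\sum_{\alpha\in I}\lambda_\alpha w_\alpha=0$ with the $\lambda_\alpha$ not all zero. Put $P=\{\alpha\in I:\lambda_\alpha>0\}$ and

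$$f=\prod_{\alpha\in P}e_\alpha\prod_{\alpha\in I\setminus P}(1-e_\alpha),\qquad f'=\prod_{\alpha\in P}(1-e_\alpha)\prod_{\alpha\in I\setminus P}e_\alpha.$$

If $f(x)=f'(x')=1$ for some $x,x'$, then Equation 8 makes $\langle w_\alpha,x-x'\rangle$ positive on $P$ and negative on $I\setminus P$. This gives the contradiction

$$0=\sum_{\alpha\in I}\lambda_\alpha\langle w_\alpha,x-x'\rangle>0.$$

So $f$ or $f'$ vanishes identically. Expanding that product expresses $e_I$ as a linear combination of the $e_{I'}$ with $I'\subsetneq I$.

By induction on $|I|$, the products whose family $(w_\alpha)_{\alpha\in I}$ is linearly independent span $\mathcal V$. Such a family cannot repeat a neuron. It is therefore specified by a set $J$ of neurons with independent weights, together with one of $\kappa_T$ tests for each. Since $|J|\le n$, Equation 4 follows.

Finally, the decoded output is a function of the history and lies in a fixed grid of $\sigma(a)^d$ points. Hence the nominal pair is valid. ∎

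### A.2 Array counts and attention

**Proof of Lemma 1.** A word of length $N$ with exactly $j$ distinct letters is a partition of its positions into $j$ classes, together with distinct letters for the classes. Thus $\mathfrak N(N;q,B)$ counts the words over $q$ letters that use at most $B$ of them. Repeating the last letter is an injection into the corresponding words of length $N+1$. This proves part 1.

In part 2, the resulting array is a fixed function of the two operand arrays, which gives the first bound. It is also a word of length at most $N'$ over $c$ letters, and it uses at most $\min\{c,B_bB_{b'}\}$ of them. This gives the second bound. ∎

**Proof of Theorem 1.** Choose one region for each incoming state. Regions with the same state have the same entries, so it suffices to count arrays on these at most $m$ regions. Part 2 of Lemma 1, with $N=ms$ and $N'=ms^2$, gives Equation 5. Part 1 bounds the value array. Multiplying the counts gives the bounds for one head and for all heads. Proposition 1 justifies the use of nominal pairs. ∎

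### A.3 Depth

**Proof of Theorem 2.** Fix a front end and list $\tau_1,\dots,\tau_L$ in order. By hypothesis, there are at most $K_{\mathrm{Block},\ell}(m_{\ell-1})$ choices at step $\ell$. Their product does not depend on the front end, which proves the first inequality in Equation 7. The second holds because every factor in Equation 6 is nondecreasing in $m$.

For the last claim, apply Lemma 1 on all regions at once, letting all downstream parameters vary. Take $N=m_0s$, with $N'=m_0s^2$ for scores and $N'=m_0s$ for gated products. The head and FFN arrays then have at most as many assignments as their factors in Equation 6 at $m_0$. The residual and post-spike arrays satisfy the same bound by definition, given the earlier entries. Listing all arrays in the order recorded and multiplying proves the claim. ∎

**Proof of Corollary 1.** A count-decoded branch of width $d$ has at most $(T+1)^d$ letters, so $\mathfrak N_b(ms)\le(T+1)^{msd}$. Bound each minimum in Equation 6 by its operand term. The widths sum to $(3+2\gamma)D$, so $K_{\mathrm{Block},\ell}(m)\le(T+1)^{(3+2\gamma)msD}$. Now apply the last claim of Theorem 2. ∎

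### A.4 The score alphabet under recovery

The proofs above hold for every fixed $\chi$. For completeness, we recall the source paper's evaluation of $c$ (its Theorem 1), with essentially its argument.

Let $*$ be the dot or Hadamard product. Recovery scores a pair $(u,v)$ by $(u+p)*(v+p')$, where the fixed shifts $p,p'$ are zero, multiples of $\mathbf 1$, or arbitrary vectors. Assign the pair a label as follows.

| Product | Raw | Scalar shifts | Vector shifts |
|---|---|---|---|
| Dot | $u^\top v$ | $(u^\top v,\mathbf 1^\top u,\mathbf 1^\top v)$ | $(u,v)$ |
| Hadamard | $u\odot v$ | $(u,v)$ | $(u,v)$ |

After subtracting the common term $p*p'$, the score is $u*v+u*p'+p*v$. This is an affine function of the shift parameters, and its coefficients carry exactly the information in the label. Equal labels therefore give equal scores, so $c$ may be taken to be the number of distinct labels.

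Distinct affine functions agree on at most a proper affine subspace. Hence this value of $c$ is exact for shifts outside a finite union of such subspaces. Suitable integer scalar shifts exist because finitely many lines cannot cover $\mathbb Z^2$. ∎
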